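# Decision Swap Regret for Non-Linear Losses: A Characterization and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Roth and Shi gave forecasts with low decision swap regret for loss families that have an approximate linear basis. We remove the need for a basis. For agents with $K$ actions whose losses come from an arbitrary class $\mathcal F$, and a benchmark class $\mathcal C$, we obtain decision swap regret $2\delta+O\big(\sqrt{K(\mathrm{sfat}_\delta(\mathcal F)\ln T+\ln(2|\mathcal C|))/T}\big)$, where $\mathrm{sfat}$ is the sequential fat-shattering dimension. We also prove a converse: a class containing the constants admits vanishing regret for all agents simultaneously if and only if this dimension is finite at every scale. When a basis exists, our method improves the earlier bound to one that is optimal up to a factor $\sqrt{\ln T}$. For Leontief and Cobb-Douglas losses in $d$ dimensions it gives $\tilde O(\sqrt{Kd/T})$, where the earlier bounds grew superpolynomially with $d$. For Lipschitz losses and for convex Lipschitz losses in any fixed dimension, we determine the minimax rate for approximately best-responding agents up to constants.

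## 1 Introduction

A public forecast reaches many decision makers, and the forecaster rarely knows what any of them wants. Two lines of work look for one forecast that serves them all.

1. **Omniprediction** [GKR+22] asks that each agent do as well as the best policy in a class $\mathcal C$ of maps from contexts to actions.
2. **Downstream swap regret** [NRRX23, RS24, HW24] asks that no agent could gain by consistently replacing one action with another. It is usually studied without contexts, for losses linear in the outcome.

Lu, Roth and Shi [LRS25] introduced *decision swap regret*, which implies both, and treated non-linear losses. Their main theorem assumes that each loss is within $\delta$ of a $\lambda$-Lipschitz linear function of $n$ fixed basis functions. For agents with $K$ actions who best respond to a nearby loss, it bounds the expected regret after $T$ rounds by

$$2\delta+O\left(\lambda K^{3/2}\sqrt{\frac{n\ln(n\lambda K|\mathcal C|T)}{T}}\right).\tag{1}$$

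We weaken the hypothesis to one that is also necessary, and we sharpen the bound.

- **A general bound (Theorems 1 and 2).** The regret is controlled by the sequential fat-shattering dimension of the losses, or by their metric entropy if that is smaller. The guarantee holds with high probability for all agents at once, and the predictions are probability distributions over outcomes.
- **Consequences (Corollaries 1 and 2).** Under the hypothesis of (1) we get $2\delta+O\big(\sqrt{K(n\ln T+\ln|\mathcal C|)/T}\big)$. This saves a factor $\lambda K$, and $n$ no longer multiplies $\ln|\mathcal C|$. If the coefficients have bounded $\ell_1$ norm, the dependence on $n$ can be made logarithmic, at a slower rate in $T$.
- **A characterization (Theorem 3).** If the dimension is infinite at some scale, no forecaster achieves vanishing regret for all agents, whatever it broadcasts.
- **Matching lower bounds (Theorem 4).** On $[0,1]^d$, the minimax regret is $\Theta_d\big((K/T)^{1/(d+2)}+\sqrt{K\ln|\mathcal C|/T}\big)$ for Lipschitz losses. For convex Lipschitz losses the first term becomes $(K/T)^{2/(d+4)}$. Corollary 4 states the range of parameters.

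These results are statistical. Like the algorithm behind (1), ours keeps exponentially many weights, and its agents best respond only approximately.

### 1.1 Additional Related Work

The basis method comes from [GOR+24]. For linear losses without contexts, Rivkin et al. [RDK+26] obtain swap regret $\tilde O(d\sqrt{K/T})$, up to a Lipschitz constant, for agents who best respond exactly. They get the factor $\sqrt K$ by aggregating over all of an agent's actions in one objective, and we do the same. Tang et al. [TWWZ25] give dimension-free batch decision calibration for kernel losses under quantal response. Online omniprediction for a finite loss family $\mathcal L$ is possible at rate $\tilde O(\sqrt{\ln(|\mathcal L||\mathcal C|)/T})$ [OKK25, FP26]. The multiclass results of [HTY26, ROK26] and the binary impossibility result of [LLR26] concern finite outcome spaces, where the difficulty lies in a large action space. Here it lies in the dependence of the loss on the outcome. We know of no earlier characterization, or matching lower bound, for that setting.

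Our upper bound combines several known tools. These are the minimax approach to multiobjective learning [LNPR22, NRRX23], experts built from a mistake-bounded learner [BPS09, RST15], and exponential perturbations [KV05]. Theorem 3 uses the link between shattered trees and thresholds, together with a tree-coloring argument, as in [ALMM19]. Theorem 4 borrows two ideas: forcing truthful forecasts with an orthogonal family of tests [CLNR26], and making the forecaster reveal hidden signs [ROK26].

### 1.2 Organization

Section 2 gives the model. Section 3 treats finitely many losses, which may change over time. Section 4 approximates an arbitrary class by finitely many such losses. Section 5 combines the two into the main theorem, and Section 6 proves the lower bounds.

## 2 Model and Preliminaries

Let $\mathcal X$ be a context space, $\mathcal Y$ an arbitrary outcome space, $\mathcal A$ a set of $K\ge2$ actions, and $\mathcal C$ a finite class of policies $c:\mathcal X\to\mathcal A$. Fix a nonempty class $\mathcal F$ of functions $\mathcal Y\to[0,1]$. Let $\mathcal L_{\mathcal F}$ consist of all losses $\ell$ with $\ell(a,\cdot)\in\mathcal F$ for every $a$. Every family of $[0,1]$-valued losses lies in some $\mathcal L_{\mathcal F}$. For a distribution $p$ on $\mathcal Y$, we write $f(p)$ and $\ell(a,p)$ for expectations under $p$.

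Each of $T\ge2$ rounds has four steps.

1. The adversary, who knows the earlier rounds, picks $(x_t,y_t)$ and reveals $x_t$.
2. The forecaster draws and announces a prediction $p_t$.
3. Each agent picks an action $a_t$ by a *response rule*, using its loss and what has been revealed. The forecaster does not see these actions.
4. The outcome $y_t$ is revealed.

### 2.1 Decision Swap Regret

**Definition 1** ([LRS25]). The decision swap regret of the agent with loss $\ell$ is

$$\mathrm{Reg}(\ell)=\max_{(c_a)\in\mathcal C^{\mathcal A}}\frac1T\sum_{t=1}^T\big[\ell(a_t,y_t)-\ell(c_{a_t}(x_t),y_t)\big].$$

We write $\mathrm{Reg}=\sup_{\ell\in\mathcal L_{\mathcal F}}\mathrm{Reg}(\ell)$.

An action $a$ is a *$\tau$-best response* to $p$ if $\ell(a,p)\le\min_b\ell(b,p)+\tau$. We write $\mathrm{BR}^\ell(p)$ for the exact best response, with ties broken in a fixed order.

### 2.2 Complexity of a Loss Family

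Let $N_\delta(\mathcal F)$ be the least size of a set of functions $\mathcal Y\to[0,1]$ that approximates every $f\in\mathcal F$ uniformly to within $\delta$.

**Definition 2** ([RST15]). Take a complete binary tree whose internal nodes are labeled by pairs $(y,u)\in\mathcal Y\times\mathbb R$. The class $\mathcal F$ *$\delta$-shatters* the tree if each leaf can be assigned an $f\in\mathcal F$ with the following property. At every ancestor $(y,u)$, we have $f(y)\ge u+\delta/2$ if the leaf lies to the right, and $f(y)\le u-\delta/2$ if it lies to the left. The dimension $\mathrm{sfat}_\delta(\mathcal F)$ is the supremum of the depths of such trees. We set $\mathrm{sfat}_\delta(\emptyset)=-1$.

Functions $s_1,\dots,s_n:\mathcal Y\to[0,1]$ form an *$(n,\delta)$-basis*, for $0\le\delta\le1$, if every $f\in\mathcal F$ is uniformly within $\delta$ of some $r_0+\sum_ir_is_i$. This is the hypothesis of (1) without its Lipschitz condition.

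## 3 Decision Swap Regret for Finitely Many Losses

Our predictions are lists $(z_1,\dots,z_T)$ of outcomes, and we identify each list with the uniform distribution on it.

A *reference agent* $e$ holds a fixed assignment $(c^e_a)\in\mathcal C^{\mathcal A}$. Before round $t$ it announces a loss $h_{e,t}:\mathcal A\times\mathcal Y\to[0,1]$, determined by the earlier predictions and outcomes. Its regret in that round is

$$R_{e,t}(p,y)=h_{e,t}(a,y)-h_{e,t}(c^e_a(x_t),y)\in[-1,1],\qquad\text{where }a=\mathrm{BR}^{h_{e,t}}(p).$$

Put $\varepsilon_0=\sqrt{\ln K/(2T)}+1/T$.

**Proposition 1.** *Let $E$ be a finite set of reference agents, let $\kappa\in(0,1)$, and let $H\ge\ln(|E|/\kappa)$. Against every adversary, Algorithm 1 below ensures*

$$\max_{e\in E}\frac1T\sum_tR_{e,t}(p_t,y_t)\le\sqrt{2H/T}+\varepsilon_0$$

*with probability at least $1-\kappa$, and also in expectation.*

We first solve a single round.

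**Lemma 1.** *For any probability vector $(w_e)$ on $E$, there is a finitely supported distribution $\pi$ over predictions such that $\mathbb E_{p\sim\pi}\sum_ew_eR_{e,t}(p,y)\le\varepsilon_0$ for all $y\in\mathcal Y$.*

*Proof.* Partition $\mathcal Y$ into finitely many cells, on each of which every function $h_{e,t}(a,\cdot)$ varies by at most $1/(2T)$. Let $Z$ contain one point from each cell. Replacing $y$ by the point of its cell changes $R_{e,t}(p,y)$ by at most $1/T$.

Consider the finite zero-sum game in which the forecaster picks $p\in Z^T$, the adversary picks $y\in Z$, and the payoff is $\sum_ew_eR_{e,t}(p,y)$. Against a mixed strategy $q$, let the forecaster list $T$ independent draws from $q$. Fix $e$ and write $h=h_{e,t}$, $a=\mathrm{BR}^h(p)$ and $a^*=\mathrm{BR}^h(q)$. Since $h(a,p)\le h(a^*,p)$,

$$\mathbb E_{y\sim q}R_{e,t}(p,y)\le h(a,q)-h(a^*,q)\le\max_b\big[h(b,q)-h(b,p)\big]+\big[h(a^*,p)-h(a^*,q)\big].$$

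The last term has mean zero. By Hoeffding's lemma, the maximum has mean at most $\sqrt{\ln K/(2T)}$. The minimax theorem now gives $\pi$. ∎

> **Algorithm 1.** Set $\eta=\sqrt{2H/T}$. In round $t$:
> 1. Observe $x_t$ and set $w_e\propto\exp\big(\eta\sum_{s<t}R_{e,s}(p_s,y_s)\big)$.
> 2. Draw $p_t$ from the distribution that Lemma 1 gives for these weights.

*Proof of Proposition 1.* Let $W_t=\sum_e\exp\big(\eta\sum_{s\le t}R_{e,s}(p_s,y_s)\big)$. For $|R|\le1$, convexity gives $e^{\eta R}\le\cosh\eta+R\sinh\eta$. Conditionally on the earlier rounds and on $(x_t,y_t)$, Lemma 1 therefore gives

$$\mathbb E[W_t]\le W_{t-1}(\cosh\eta+\varepsilon_0\sinh\eta)\le W_{t-1}\,e^{\eta^2/2+\eta\varepsilon_0}.$$

So $\mathbb E W_T\le|E|e^{T\eta^2/2+T\eta\varepsilon_0}$. The maximum in the statement is at most $\ln W_T/(\eta T)$. Markov's inequality gives the high-probability bound, and Jensen's inequality gives the bound in expectation. ∎

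## 4 Approximation of Non-Linear Function Classes

A basis approximates a function on all of $\mathcal Y$. We only need to approximate it at the outcomes that are predicted or observed, and we can afford to fail in a few rounds.

Write $p_t=(z_{t,1},\dots,z_{t,T})$ and $z_{t,0}=y_t$. A *tracker* announces before each round $t$ a function $h_t:\mathcal Y\to[0,1]$, determined by the earlier predictions and outcomes. It *misses* $f$ in round $t$ if $|h_t(z_{t,j})-f(z_{t,j})|>\delta$ for some $j\in\{0,\dots,T\}$.

**Lemma 2.** *Let $D=\mathrm{sfat}_\delta(\mathcal F)<\infty$. There is a set of at most $(2T)^{2D}$ trackers such that, for every $f\in\mathcal F$ and every course of play, one of them misses $f$ in at most $D$ rounds. An agent who knows $f$ can compute that tracker's announcements online.*

*Proof.* For nonempty $V\subseteq\mathcal F$, let $h_V(y)$ be the largest $u\in\{0,\delta,2\delta,\dots\}$ for which $\{f\in V:f(y)\ge u\}$ has the same dimension as $V$. This value lies in $[0,1]$. Set $h_\emptyset=0$, and define

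$$V^+(y)=\{f\in V:f(y)\ge h_V(y)+\delta\},\qquad V^-(y)=\{f\in V:f(y)\le h_V(y)-\delta\}.$$

For nonempty $V$, both sets have smaller dimension than $V$. For $V^+(y)$ this is the maximality of $h_V(y)$. If $V^-(y)$ had the same dimension as $V$, we could join deepest shattered trees for $V^-(y)$ and for $\{f\in V:f(y)\ge h_V(y)\}$ under a root labeled $(y,h_V(y)-\delta/2)$. The class $V$ would shatter this deeper tree, a contradiction.

Each of our trackers is specified by at most $D$ instructions $(t,j,\pm)$, with at most one per round. It starts from $V=\mathcal F$ and always announces $h_V$. If it holds the instruction $(t,j,\pm)$, then after round $t$ it replaces $V$ by $V^\pm(z_{t,j})$. The number of trackers is at most $(1+2T(T+1))^D\le(2T)^{2D}$.

Given $f$, choose the instructions online. After a miss, take the first offending $j$ and the sign for which $f\in V^\pm(z_{t,j})$. This keeps $f$ in $V$ and lowers the dimension of $V$, so it happens at most $D$ times. ∎

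### 4.1 Bounds for Some Common Loss Families

Lipschitz constants on $[0,1]^d$ refer to the $\ell_\infty$ norm.

**Proposition 2.**

1. *If $\mathcal F$ has an $(n,\delta)$-basis, then $\ln N_{\delta+1/T}\le(n+1)\ln(1+4T)$.*
2. *If the coefficients can also be chosen with $\sum_{i\ge1}|r_i|\le\lambda$, then $\mathrm{sfat}_{2\delta+\gamma}\le32(1+\lambda)^2\ln(2n+2)/\gamma^2$ for all $\gamma>0$.*
3. *For the 1-Lipschitz functions $[0,1]^d\to[0,1]$ we have $\ln N_\delta=O_d(\delta^{-d})$. For the convex ones among them, $\ln N_\delta=O_d(\delta^{-d/2})$.*
4. *Fix $\Lambda\ge1$, a function $g$, and a link $\omega$ that is $\Lambda$-Lipschitz and bounded by $\Lambda$ on $[-\Lambda,\Lambda]$. Let $\mathcal F$ consist of functions $r_0+A\,\omega\big(\sum_{i\le d}r_ig(y_i)\big)$ in which $A$ and the inner sum are bounded by $\Lambda$ in absolute value. Then $\ln N_{1/T}=O(d\ln(2\Lambda T))$.*
5. *If $\mathcal F$ consists of Leontief functions $r_0-\min_{j\le d}r_jy_j$ on $[0,1]^d$, with $r_j\in[0,\Lambda]$ and $\Lambda\ge1$, then $\ln N_{1/T}=O(d\ln(2\Lambda T))$.*

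*Proof.* A ball of radius $R$ in a $k$-dimensional normed space has a $\gamma$-net of size at most $(1+2R/\gamma)^k$. Clipping an approximation to $[0,1]$ never increases its error.

For part 1, the approximations have supremum norm at most 2 and lie in a space of dimension at most $n+1$.

For part 2, put $s_0=1$. Since $|r_0|\le2+\lambda$, the full coefficient vector has $\ell_1$ norm at most $2+2\lambda$. If $\mathcal F$ shatters a tree of depth $D$ at scale $2\delta+\gamma$, the approximations shatter it at scale $\gamma$. Follow a uniformly random path, with turns $\sigma_t\in\{\pm1\}$ and labels $(y_t,u_t)$. Since $\mathbb E\,\sigma_tu_t=0$, the maximal inequality for martingales with bounded increments gives

$$\frac{D\gamma}2\le(2+2\lambda)\,\mathbb E\max_{0\le i\le n}\Big|\sum_t\sigma_ts_i(y_t)\Big|\le(2+2\lambda)\sqrt{2D\ln(2n+2)}.$$

Part 3 restates the entropy bounds of [KT59] and [Bro76].

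For part 4, the inner sums lie in a ball of radius $\Lambda$ in a function space of dimension at most $d$. Cover this ball at scale $1/(3\Lambda^2T)$. Cover the range of $A$ at scale $1/(3\Lambda T)$, and the range $|r_0|\le1+\Lambda^2$ at scale $1/(3T)$.

For part 5, we have $r_0=f(0)\in[0,1]$. Round all $d+1$ parameters to within $1/(2T)$. ∎

Part 4 contains the monomial and exponential families of [LRS25], under their boundedness assumptions. These include their CES and Cobb-Douglas examples.

## 5 Decision Swap Regret for Non-Linear Losses

For $\delta>0$ and $\kappa\in(0,1)$, define

$$\Gamma=\min\big\{\ln N_\delta(\mathcal F),\ 2\,\mathrm{sfat}_\delta(\mathcal F)\ln(2T)\big\},\qquad H=K\big(\Gamma+\ln|\mathcal C|\big)+\ln(K/\kappa).$$

**Theorem 1 (Main theorem).** *Suppose $\Gamma<\infty$. There are a forecaster that predicts distributions, and deterministic response rules that always play $2\delta$-best responses, such that against every adversary*

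$$\mathrm{Reg}\le2\delta+5\sqrt{H/T}$$

*with probability at least $1-\kappa$, and also in expectation. If $\Gamma=\ln N_\delta(\mathcal F)$, each agent simply best responds to one fixed loss within $\delta$ of its own.*

*Proof.* Since $\mathrm{Reg}\le1$, we may assume $H\le T$.

If $\Gamma=\ln N_\delta(\mathcal F)$, take one tracker for each element of a smallest cover, which always announces that element. Every $f$ then has a tracker that never misses it. Otherwise, take the trackers of Lemma 2. In both cases there are at most $e^\Gamma$ trackers, and every $f$ has one with at most $\Gamma/2$ misses.

Create a reference agent for each way of giving every action a tracker and a policy. Its loss for action $a$ is the function announced by the tracker of $a$. Then $\ln|E|\le K(\Gamma+\ln|\mathcal C|)$. Run Algorithm 1 on $E$.

An agent with loss $\ell$ follows the tracker of $\ell(a,\cdot)$ for each $a$, and so obtains a loss $h_t$. It plays $\mathrm{BR}^{h_t}(p_t)$ if that action is a $2\delta$-best response for $\ell$. Otherwise it plays $\mathrm{BR}^\ell(p_t)$.

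Fix a course of play, a loss $\ell$ and an assignment $(c_a)$. Let $e$ be the reference agent with this assignment and this agent's trackers. Call a round *good* if none of the $K$ trackers misses. At most $K\Gamma/2\le H/2$ rounds are not good.

In a good round, $h_t$ and $\ell$ differ by at most $\delta$, both at $p_t$ and at $y_t$. So the agent plays $\mathrm{BR}^{h_t}(p_t)$, and its regret in the round is at most $R_{e,t}(p_t,y_t)+2\delta$. In any other round its regret is at most $1\le R_{e,t}(p_t,y_t)+2$. Hence

$$\mathrm{Reg}\le2\delta+\frac HT+\max_e\frac1T\sum_tR_{e,t}(p_t,y_t).\tag{2}$$

Apply Proposition 1. We have $\ln K\le H$, and both $1/T$ and $H/T$ are at most $\sqrt{H/T}$. The coefficient of $\sqrt{H/T}$ is therefore at most $\sqrt2+1/\sqrt2+2<5$. ∎

When $\Gamma=\ln N_\delta(\mathcal F)$, the rule is of the kind used in [LRS25]. In the other case the agent revises its nearby loss at most $K\,\mathrm{sfat}_\delta(\mathcal F)$ times, using earlier predictions and outcomes. Appending this public record to the prediction makes the rule a function of the prediction alone. Section 5.1 gives a rule that needs no record.

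**Corollary 1.** *Suppose $\mathcal F$ has an $(n,\delta)$-basis. Agents who best respond to a fixed nearby loss can be guaranteed, with probability at least $1-\kappa$,*

$$\mathrm{Reg}\le2\delta+O\left(\sqrt{\frac{K(n\ln T+\ln|\mathcal C|)+\ln(1/\kappa)}{T}}\right).$$

*If the coefficients satisfy $\sum_{i\ge1}|r_i|\le\lambda$, the rules of Theorem 1 can also achieve*

$$\mathrm{Reg}\le4\delta+O\left(\Big(\frac{K(1+\lambda)^2\ln(2n)\ln T}{T}\Big)^{1/4}+\sqrt{\frac{K\ln(2|\mathcal C|)+\ln(1/\kappa)}{T}}\right).$$

*Proof.* Apply Theorem 1 at scale $\delta+1/T$, with part 1 of Proposition 2. For the second bound, apply it at scale $2\delta+\gamma$, with part 2, and let $\gamma$ be the fourth root displayed. ∎

**Corollary 2.** *The bounds in the last column below are achievable by agents who best respond to a fixed nearby loss.*

| Family | Stated in [LRS25] | This paper |
|---|---|---|
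| Convex 1-Lipschitz on $[0,1]$ | $K^{3/2}T^{-3/8}$ | $(K/T)^{2/5}$ |
| 1-Lipschitz on $[0,1]^d$ | $K^{3/2}T^{-1/(d+2)}$ | $(K/T)^{1/(d+2)}$ |
| Convex 1-Lipschitz on $[0,1]^d$ | no separate bound | $(K/T)^{2/(d+4)}$ |
| Monomial link of degree $\beta$ (CES) | $K^{3/2}d^{3\beta/2}T^{-1/2}$ | $\sqrt{Kd\ln T/T}$ |
| Exponential link (Cobb-Douglas) | $K^{3/2}e^{\Theta(d/\ln d)}T^{-1/(\ln d+2)}$ | $\sqrt{Kd\ln T/T}$ |
| Leontief | $K^{3/2}e^{\Theta(d)}T^{-(d+2)/(18d+24)}$ | $\sqrt{Kd\ln T/T}$ |

The middle column omits logarithmic factors. The last omits constants and an additive term $\sqrt{(K\ln|\mathcal C|+\ln(1/\kappa))/T}$. We treat $d$ as a constant in the first three rows, and $\Lambda$ as a constant in the others.

*Proof.* If $\ln N_\delta=O(\delta^{-\zeta})$, use Theorem 1 with $\delta=(K/T)^{1/(\zeta+2)}$. Part 3 of Proposition 2 gives $\zeta=d$ or $\zeta=d/2$. For the last three rows, use $\delta=1/T$ with parts 4 and 5. In every case the proof of Theorem 1 can be run with the cover. ∎

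### 5.1 Agents Without Memory

Now let the forecaster publish a noise vector $\xi_t\in\mathbb R^{\mathcal A}$ along with $p_t$. Each agent plays

$$a_t=\arg\min_a\{\ell(a,p_t)-\xi_{t,a}\}.$$

This rule uses only the agent's own loss and the current prediction.

**Theorem 2.** *If $\delta\le1$ and $\Gamma<\infty$, there is a forecaster under which these agents have $\mathrm{Reg}\le6\sqrt{\delta(1+\ln K)}+5\sqrt{H/T}$ with probability at least $1-\kappa$.*

*Proof.* Draw the entries of $\xi_t$ afresh as independent exponential variables with mean $\nu=2\sqrt{\delta/(1+\ln K)}$. Keep the reference agents of Theorem 1, but let $e$ play the minimizer of $h_{e,t}(a,p)-\xi_a$. Say there is a *near tie* if the two smallest of these values differ by at most $2\delta$. Redefine $R_{e,t}$ to equal 1 at a near tie, and to equal the regret of the action played otherwise.

For every real $u$ we have $\Pr[\xi_a>u+2\delta]\ge e^{-2\delta/\nu}\Pr[\xi_a>u]$. Condition on the other entries of $\xi$ and sum over the winning action $a$. This shows that a near tie has probability at most $2\delta/\nu$. Also, the action played is a $(\max_a\xi_a)$-best response, and $\mathbb E\max_a\xi_a\le\nu(1+\ln K)$.

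Average the payoff over $\xi$ in the proof of Lemma 1. The lemma, and hence Proposition 1, then holds with $\varepsilon_0$ increased by

$$\nu(1+\ln K)+4\delta/\nu=4\sqrt{\delta(1+\ln K)}.$$

In a good round without a near tie, the true agent and its reference agent play the same action. At a near tie, the true regret is at most $1=R_{e,t}$. So (2) still holds, and $2\delta\le2\sqrt{\delta(1+\ln K)}$ completes the proof. ∎

## 6 Lower Bounds

### 6.1 Finite Dimension Is Necessary

The first lower bound places no restriction on what is predicted. The response rules may be any deterministic functions of the loss and the public history.

**Theorem 3.** *Suppose $\mathcal F$ contains the constant functions with values in $[0,1]$, and $\mathrm{sfat}_\gamma(\mathcal F)\ge200T/\gamma^2$ for some $\gamma\in(0,1]$. Let $K=2$, and let $\mathcal C$ consist of the two constant policies. For every forecaster and all such rules, some adversary forces $\mathrm{Reg}\ge\gamma/16$ with probability at least $1/2$.*

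The adversary will maintain a set of agents who have almost always acted wrongly. We need a measure of the size of this set that survives repeated splitting. For a set $S$ of leaves of a complete binary tree, let $S_v$ be the leaves of $S$ under the node $v$. Define

$$\Phi(S)=\max_v|S_v|\,2^{-\mathrm{height}(v)/2},$$

where leaves have height 0. Clearly $\Phi(S\cup S')\le\Phi(S)+\Phi(S')$.

**Lemma 3.** *If $\Phi(S)>1$, there is an internal node both of whose children $v'$ satisfy $\Phi(S_{v'})\ge\Phi(S)/3$.*

*Proof.* A maximizing node $v$ is internal. By maximality, each child has $|S_{v'}|\le|S_v|/\sqrt2$. So each child also has $|S_{v'}|\ge(1-1/\sqrt2)|S_v|$, which gives $\Phi(S_{v'})\ge(\sqrt2-1)\Phi(S)$. ∎

*Proof of Theorem 3.* **A common threshold.** Take a $\gamma$-shattered tree of depth at least $200T/\gamma^2$. Round each threshold to the nearest multiple of $\gamma/2$. The margins remain at least $\gamma/4$, and at most $2/\gamma$ thresholds occur, all in $[0,1]$.

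For each threshold $u$, let $D_u(v)$ be the largest depth of a complete binary tree embedded under $v$ whose internal nodes all have threshold $u$. We claim that $\sum_uD_u(v)\ge\mathrm{height}(v)$. Indeed, suppose $v$ has threshold $u$, and pass to the child with the smaller $D_u$. This lowers $D_u$ by at least one and raises no other $D_{u'}$, so the claim follows by induction.

Put $m=\lceil20/\gamma\rceil$. We obtain a tree of depth at least $100T/\gamma\ge4mT$, with a single threshold $u$ and margin $\gamma/4$.

**The agents.** Each leaf carries a function $f$. The agent of that leaf has loss $f(y)$ for action $+1$ and loss $u$ for action $-1$. Comparing with the average of the two constant policies gives

$$\mathrm{Reg}(\ell)\ge\frac1{2T}\sum_ta_t\,(f(y_t)-u).$$

Call round $t$ a *mistake* for this agent if $a_t(f(y_t)-u)\ge\gamma/4$.

**One round.** Let $S$ be the current set of leaves. Initially it contains all leaves, so $\Phi(S)\ge4^{mT}$. Apply Lemma 3 to $S$, set aside the right part, and repeat on the left part, $m$ times in all. This produces outcomes $y^1,\dots,y^m$ and sets $U_1,\dots,U_m\subseteq S$ with $\Phi(U_j)\ge3^{-m}\Phi(S)$. Every $f$ in $U_j$ satisfies

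$$f(y^j)\ge u+\gamma/4,\qquad f(y^i)\le u-\gamma/4\quad\text{for }i<j.$$

The adversary draws $J$ uniformly from $[m]$ and sets $y_t=y^J$. Once the prediction is made, each $U_j$ has a subset $U_j'$ with $\Phi(U_j')\ge\Phi(U_j)/2$ whose agents all play the same action $a^j$. These sets and actions are independent of $J$.

If $a^J=+1$, every agent in $U_J'$ makes a mistake. If $a^j=-1$ for some $j>J$, every agent in $U_j'$ makes a mistake. In either case, replace $S$ by that set. Otherwise $J$ is the largest index with $a^J=-1$, an event of probability at most $1/m$. Call such a round *lost*, and replace $S$ by $U_J'$.

**Conclusion.** Each round divides $\Phi(S)$ by at most $2\cdot3^m\le4^m$. So $\Phi(S)\ge4^m$ at the start of every round, which justifies the uses of Lemma 3, and some leaf survives all $T$ rounds. Its agent makes a mistake in every round that is not lost. By Markov's inequality, with probability at least $1/2$ at most $2T/m$ rounds are lost. The agent's regret is then at least $\frac12\big(\frac\gamma4-\frac54\cdot\frac2m\big)\ge\frac\gamma{16}$. ∎

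**Corollary 3.** *Let $\mathcal F$ contain the constants. The following are equivalent.*

1. *For all finite $\mathcal A$ and $\mathcal C$, there are forecasters and deterministic rules for which $\mathrm{Reg}\to0$ in probability as $T\to\infty$, uniformly over adversaries.*
2. *$\mathrm{sfat}_\delta(\mathcal F)<\infty$ for every $\delta>0$.*

*Moreover, a rate polynomial in $1/T$ is achievable if and only if $\mathrm{sfat}_\delta(\mathcal F)$ is bounded by a polynomial in $1/\delta$. In both statements the memoryless rule of Section 5.1 suffices.*

*Proof.* Theorem 2 gives sufficiency. Conversely, if $\mathrm{Reg}<\gamma/16$ can be guaranteed at horizon $T$ with probability above $1/2$, then Theorem 3 gives $\mathrm{sfat}_\gamma(\mathcal F)<200T/\gamma^2$. ∎

This characterizes the guarantee for all losses simultaneously, which is how [LRS25] define decision swap regret. We make no claim of necessity for the weaker guarantee that bounds each fixed agent's expected regret.

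The condition is strictly weaker than having bases. On the unit ball of an infinite-dimensional Hilbert space, the functions $(1+\langle w,y\rangle)/2$ with $\|w\|\le1$ have $\mathrm{sfat}_\delta\le\delta^{-2}$, by the random-path argument of Proposition 2. They have no finite cover at any scale below $1/4$, and hence no basis at such a scale.

The condition can also fail for familiar losses. The Cobb-Douglas function $1-y^{16^{-i}}$, evaluated at $y=\exp(-4\cdot16^j)$, exceeds $0.98$ if $i\le j$ and is below $0.23$ if $i>j$. Binary search over $i$ gives $\mathrm{sfat}_{1/2}=\infty$. So some boundedness assumption, such as the one in [LRS25], is needed for that family.

### 6.2 Optimal Rates

We now require predictions to be distributions and agents to best respond approximately. Without some such requirement, the prediction could simply be the history, and each agent could learn on its own. The rules may still be randomized and may depend on the past.

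**Definition 3.** Let $0<\gamma\le\rho$. The class $\mathcal F$ contains an *$(n,\gamma,\rho)$-box* if there are distinct outcomes $z_+,z_-,z_1,\dots,z_{3n}$ and functions $f_0,g_0,g_1,\dots,g_{3n}$ with two properties.

- We have $g_0(z_\pm)=\pm\rho$, and $g_j(z_j)=1$ for $j\ge1$. Each of $g_0,\dots,g_{3n}$ vanishes at all the other listed outcomes.
- We have $f_0+s+ug_0+\sum_{j\ge1}v_jg_j\in\mathcal F$ whenever $|u|\le1$, $|s|\le\gamma$ and all $|v_j|\le\gamma$.

**Theorem 4.** *Suppose $\mathcal F$ contains an $(n,\gamma,\rho)$-box with $n\ge8\ln K$. Put $B=\lfloor K/2\rfloor$ and $\Delta_k=\min\{\gamma/24,\ (\rho/2)\sqrt{Bk/T}\}$.*

*(a) There is a class of at most $8n^2+2$ policies with the following property. For every forecaster, if the agents play $(\Delta_n/1200)$-best responses, then some i.i.d. source and some fixed loss have $\mathbb E\,\mathrm{Reg}(\ell)>\Delta_n/1200$.*

*(b) For every $k\ge1$, there is a class of $2^k$ policies with the following property. For every forecaster and all rules, some i.i.d. source and some fixed loss have $\mathbb E\,\mathrm{Reg}(\ell)\ge\Delta_k/6$.*

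The idea in (a) is to hide a small bias at each context. One group of agents forces the forecast to identify the context. Another agent has a loss that exactly cancels the biases. That agent acts correctly only if the forecast contains the biases too, and there are too few samples to learn them.

**The construction.** Take $k=n$ in part (a), and write $\Delta=\Delta_k$. Actions are pairs $(b,\sigma)\in[B]\times\{\pm1\}$, and we call $b$ the *block*. If $K$ is odd, the spare action is a copy of $(1,+1)$ and is treated as that action throughout. Contexts are pairs $(b,i)\in[B]\times[k]$. For $\chi\in\{\pm1\}^k$, define the policy $c_\chi(b,i)=(b,\chi_i)$.

A Hamming ball of radius $n/4$ covers at most a fraction $e^{-n/8}\le1/K$ of $\{0,1\}^n$. Greedy selection therefore gives $B$ words at pairwise distance at least $n/4$. Split $\{n+1,\dots,3n\}$ into $n$ pairs, and let each word choose one index from each pair. This gives sets $S_1,\dots,S_B$ of size $n$ with $|S_b\setminus S_{b'}|\ge n/4$ for $b\ne b'$. Put $\psi_b=\sum_{j>n,\,j\notin S_b}g_j$.

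A source is indexed by signs $\theta\in\{\pm1\}^{B\times k}$. It draws the context $(b,i)$ uniformly. It then draws the outcome from the distribution $q_{b,i}$ that is the equal mixture of three parts:

- the point $z_i$ in part (a), or $z_1$ in part (b);
- a uniformly random $z_j$ with $j\in S_b$;
- a coin that equals $z_+$ with probability $(1+\theta_{b,i}\Delta/\rho)/2$, and $z_-$ otherwise.

Thus $g_0(q_{b,i})=\theta_{b,i}\Delta/3$. Also $\psi_b(q_{b,i})=0$, while $\psi_{b'}(q_{b,i})\ge1/12$ for $b'\ne b$.

We use the losses

$$\ell((b,\sigma),\cdot)=f_0+\gamma\psi_b-\sigma G_b,\qquad G_b=ug_0+\Delta\sum_{j\le n}v_{b,j}g_j-\frac{\Delta s}3,\tag{3}$$

with $u\in\{0,1\}$, $|v_{b,j}|\le1$ and $u+|s|\le2$. They all belong to $\mathcal L_{\mathcal F}$.

Probabilities below are taken over a uniform $\theta$, a uniform round $t$, and the play. The context of round $t$ is written $(b,i)$.

**Lemma 4.** *Consider any guess of $\theta_{b,i}$ made from the earlier examples, the current context, the other entries of $\theta$, and independent randomness. It is wrong with probability more than $1/4$.*

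*Proof.* Condition on $t$, the context and the other entries. An earlier example involves the relevant coin with probability $1/(3Bk)$. With $\beta=\Delta/\rho\le1/24$, the two possible coins have KL divergence $\beta\ln\frac{1+\beta}{1-\beta}\le3\beta^2$. So the two laws of the earlier examples have divergence at most $T\beta^2/(Bk)\le1/4$. By Pinsker's inequality, the error probability is at least $(1-\sqrt{1/8})/2>1/4$. ∎

*Proof of Theorem 4(a).* For $N=2^r-1\ge5$, there is a multiset of $2(N+1)^2$ vectors in $\{\pm1\}^N$ under which the coordinates are unbiased and 4-wise independent [ABI86]. So there is such a multiset $\Xi\subseteq\{\pm1\}^n$ of size at most $8n^2$. Let $\mathcal C$ consist of the $c_\chi$ with $\chi\in\Xi$ or $\chi=\pm(1,\dots,1)$.

Suppose, for contradiction, that $\mathbb E\,\mathrm{Reg}(\ell)\le\Delta/1200$ for every $\theta$ and every loss. Describe the prediction by

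$$\mu_0=3g_0(p_t)/\Delta,\qquad\mu=\big(3g_j(p_t)\big)_{j\le n}.$$

**Low regret constrains the prediction.** For a loss of the form (3) and any block $b'$,

$$G_{b'}(q_{b,i})=\tfrac\Delta3\,(u\theta_{b,i}+v_{b',i}-s)\in[-\Delta,\Delta],\qquad G_b(p_t)=\tfrac\Delta3\,(u\mu_0+\langle v_b,\mu\rangle-s).$$

Every loss we use has $|u\theta_{b,i}+v_{b,i}-s|\ge1/8$ at every context. Let $\sigma$ be the sign of this quantity, and call $(b,\sigma)$ the *correct* action.

Under $q_{b,i}$, the action $(b,-\sigma)$ is worse than the correct one by at least $\Delta/12$. An action in another block is worse by at least $\gamma/12-\Delta\ge\Delta$. For every loss we use, some policy in $\mathcal C$ always plays the correct action. Given $\theta$ and the context, $y_t$ is independent of the agent's action. So each of these agents is incorrect with probability at most $1/100$.

When the agent is correct, compare its action with $(b,-\sigma)$ under $p_t$. This gives $2\sigma G_b(p_t)\ge-\Delta/1200$, and in particular

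$$\sigma\,(u\mu_0+\langle v_b,\mu\rangle-s)\ge-1/8.\tag{4}$$

**The prediction identifies the context.** Fix $\chi\in\Xi$. Take $u=0$, $v_{b'}=\chi$ for all $b'$, and $s\in\{\pm7/8,\pm9/8\}$. The correct sign is $\chi_i$ if $|s|=7/8$, and $-\mathrm{sign}(s)$ otherwise. With probability at least $0.96$, all four agents are correct. Then (4), applied with $s=\chi_i-1/8$ and with $s=\chi_i+1/8$, gives

$$|\langle\chi,\mu-e_i\rangle|\le1/4,$$

where $e_i$ is the $i$th unit vector.

For a fixed vector $w$ and a uniform $\chi\in\Xi$, we have $\mathbb E\langle\chi,w\rangle^2=\|w\|_2^2$ and $\mathbb E\langle\chi,w\rangle^4\le3\|w\|_2^4$. By the Paley–Zygmund inequality, if $\|w\|_2>1/2$ then $|\langle\chi,w\rangle|>1/4$ with probability at least $3/16$. Averaging over $\chi$ therefore gives

$$\Pr[\mu_i<1/2]\le\Pr\big[\|\mu-e_i\|_2>1/2\big]\le\tfrac{16}3\cdot0.04<0.22.$$

**The prediction reveals the bias.** Now take $u=1$, $v=-\theta$ and $s=\pm1/8$. The correct sign is $-\mathrm{sign}(s)$ at every context. With probability at least $0.98$ both agents are correct, and then (4) gives $|\mu_0-\langle\theta_b,\mu\rangle|\le1/4$. If also $\mu_i\ge1/2$, then

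$$\mathrm{sign}\Big(\mu_0-\sum_{j\ne i}\theta_{b,j}\mu_j\Big)=\theta_{b,i}.$$

The left side is a guess of the kind allowed in Lemma 4. It is wrong with probability less than $0.24$, a contradiction. ∎

*Proof of Theorem 4(b).* Let $\mathcal C$ contain all $2^k$ policies $c_\chi$. Use the single loss (3) with $u=1$, $v=0$ and $s=0$. Assign the policy $c_{\theta_{b'}}$ to both actions of each block $b'$.

Suppose the agent plays $(b',\sigma)$ at context $(b,i)$. If $b'=b$, its expected regret in the round is $2\Delta/3$ when $\sigma\ne\theta_{b,i}$, and zero otherwise. If $b'\ne b$, the benchmark still plays in block $b$, so the expected regret is at least $\gamma/12-2\Delta/3\ge2\Delta/3$.

The loss does not depend on $\theta$, so Lemma 4 applies to the guess $\sigma$. Averaged over $\theta$, the expected regret is at least $\frac14\cdot\frac{2\Delta}3=\Delta/6$. ∎

Finally, we match the upper and lower bounds. Let $\mathcal V_T(\mathcal F,K,M)$ be the infimum of those $\varepsilon$ for which the following holds. For every class of at most $M$ policies, there are a forecaster that predicts distributions, and rules that play $\varepsilon$-best responses, with $\mathbb E\,\mathrm{Reg}\le\varepsilon$ against every adversary.

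**Corollary 4.** *Let $\mathcal F$ be the class of 1-Lipschitz functions $[0,1]^d\to[0,1]$, with $\zeta=d$, or its convex members, with $\zeta=d/2$. If $M\ge T^3$ and $T\ge K(8\ln K)^5\ln M$, then*

$$\mathcal V_T(\mathcal F,K,M)=\Theta_d\left(\Big(\frac KT\Big)^{1/(\zeta+2)}+\sqrt{\frac{K\ln M}{T}}\right).$$

*Proof.* The upper bound is Theorem 1 with $\kappa=1/2$ and $\delta=(K/T)^{1/(\zeta+2)}$.

For the lower bound we build boxes. Fix a smooth function $\varphi:\mathbb R^d\to[0,1]$, supported inside $(-1/2,1/2)^d$, with $\varphi(0)=1$. Divide $[0,1/2]^d$ into cubes of side $w=1/(2\lceil(3n)^{1/d}\rceil)$. Let $z_1,\dots,z_{3n}$ be centers of distinct cubes, and let $z_+$ and $z_-$ be the centers of $[1/2,3/4]^d$ and $[3/4,1]^d$. Set

$$f_0(y)=\tfrac14+\tfrac{\|y\|_2^2}{4d},\qquad g_j(y)=\varphi\big(\tfrac{y-z_j}w\big),\qquad g_0(y)=\rho\varphi(4(y-z_+))-\rho\varphi(4(y-z_-)),$$

and take $\gamma=\rho w^{d/\zeta}$.

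The function $f_0$ takes values in $[1/4,1/2]$, is $1/2$-Lipschitz, and has Hessian $I/(2d)$. The bumps have disjoint supports, so every perturbation allowed by Definition 3 has values and gradient of size $O_d(\rho)$. When $\zeta=d/2$, its Hessian also has size $O_d(\rho)$. Choose $\rho$ to be a small enough constant depending on $d$. Then, for every $n$, the class $\mathcal F$ contains an $(n,\gamma,\rho)$-box with $\gamma=\Theta_d(n^{-1/\zeta})$.

Apply Theorem 4(a) with $n=\lceil(T/K)^{\zeta/(\zeta+2)}\rceil$. Since $\zeta\ge1/2$, the hypotheses give $n\ge8\ln K$ and $8n^2+2\le M$. Both terms in $\Delta_n$ have order $(K/T)^{1/(\zeta+2)}$.

Apply Theorem 4(b) with $n=\lceil8\ln K\rceil$ and $k=\lfloor\log_2M\rfloor$. Here $\gamma=\Omega_d((\ln K)^{-2})$, while $\sqrt{K\ln M/T}\le(8\ln K)^{-5/2}$. So $\Delta_k=\Omega_d(\sqrt{K\ln M/T})$. ∎

Theorem 4 also shows that each term in the first bound of Corollary 1 is needed, once $n\ge8\ln K$ and $M$ is a large enough polynomial in $n$ and $T$.

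- The class of all $[0,1]$-valued functions on $3n+2$ points has an exact basis of size $3n+2$ and contains an $(n,1/4,1/4)$-box. It forces regret $\Omega\big(\min\{1,\sqrt{K(n+\ln M)/T}\}\big)$.
- On an infinite outcome space, let $g_0$ equal $\pm1/4$ at two points and zero elsewhere, and let $\delta\le1/4$. The $[0,1]$-valued functions within $\delta$ of some $r_0+r_1g_0$ have a $(1,\delta)$-basis and contain an $(n',\delta,1/4)$-box for every $n'$. They force regret $\Omega(\delta)$.

In this range, Corollary 1 is therefore optimal up to constants and a factor $\sqrt{\ln T}$.
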